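# Accuracy Requirements and Optimal Work Exponents for Smooth Nonconvex Optimization with Inexact Reduced Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much derivative accuracy is needed to find a point with gradient norm at most $\epsilon$ for a nonconvex function whose first $q$ derivatives are Lipschitz continuous. The errors are arbitrary within tolerances chosen by the algorithm, and our bounds are worst-case bounds independent of the dimension. For gradient-based methods and each $\delta$ between a constant multiple of $\epsilon$ and one, we bound from below the number of evaluations that must have tolerance smaller than $\delta$. The bounds apply to randomized methods. For any fixed $\gamma>0$, one deterministic method attains all of them simultaneously, up to a factor $O((\delta/\epsilon)^\gamma)$.

If tolerance $\delta$ costs $\delta^{-p}$, this determines the optimal exponent of the total work for all $p>0$ and $q\ge1$. For $p\ge1$ the optimal work has order $\epsilon^{-1-p-1/q}$. For $q\ge2$ we also determine the optimal exponent for deterministic methods that use inexact gradients and inexact Hessian–vector products, but no function values. For $p\ge1$ their optimal work has order $\epsilon^{-1-p-1/(q+(q-1)p)}$. For problems governed by a smooth, uniformly nonsingular state equation, the upper bounds can be realized by monitoring residuals, without knowledge of Lipschitz or stability constants.

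**Keywords.** Nonlinear programming, trust-region methods, inexact derivatives, oracle complexity, optimal control

**AMS subject classification.** 49M37, 65K05, 90C30, 90C60

## 1. Introduction

This paper is about the total price of the derivative accuracy that an optimization method needs. It is motivated by problems
$$
\min f(y,u)\quad\text{s.t.}\quad C(y,u)=0, \tag{1.1}
$$
in which the state equation determines the state $y=y(u)$ from the control $u\in\mathbb R^d$. A gradient of the reduced objective $F(u)=f(y(u),u)$ requires a state solve and an adjoint solve. A Hessian–vector product requires two more linear solves. If accuracy is obtained by refining a mesh or a quadrature rule, an error $\delta$ typically costs a power $\delta^{-p}$. If the refinement is adaptive, the errors at nearby points need not be related.

Carter [7] proved convergence of trust-region methods under a bound on the relative gradient error. For trust-region SQP methods applied to (1.1), Heinkenschloss and Vicente [12] introduced a requirement which, at feasible points, reads
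$$
\|g_k-\nabla F(u_k)\|\le \xi\min\{\|g_k\|,\Delta_k\}. \tag{1.2}
$$
Here $g_k$ is the computed gradient, $\Delta_k$ is the trust-region radius, and $\xi$ need not be known. Conditions of this type underlie adaptive methods for optimization with partial differential equations [14, 23]. Two goals in [12] were to demand as little accuracy as possible and to avoid constants that cannot be computed. We ask what the least possible demand is, over all algorithms.

Suppose that the first $q$ derivatives of $F$ are Lipschitz continuous, and put $\nu=\min\{q,3\}$. For gradient-based methods the answer is described by
$$
N_q(\delta,\epsilon)=\epsilon^{-2}\min\Big\{\delta^{1-1/q},\ \big(\delta^{1-1/q}\epsilon^{1-1/\nu}\big)^{1/2}\Big\}. \tag{1.3}
$$
Let $\delta\le1$ be at least a constant multiple of $\epsilon$. In large dimensions, reaching $\|\nabla F\|\le\epsilon$ takes, in the worst case, at least a constant multiple of $N_q(\delta,\epsilon)$ gradients with tolerance below $\delta$ (Theorem 4.3). A single method meets all these bounds, up to a factor $O((\delta/\epsilon)^\gamma)$ with $\gamma>0$ arbitrarily small (section 2 for $q=1$, Theorem 3.7 for $q\ge2$). For $q\ge2$, its total number of gradients can therefore be much larger than the number computed to accuracy $O(\epsilon)$.

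At the price $\delta^{-p}$, the optimal exponent of $1/\epsilon$ in the total work is $2+p$ for $q=1$. For $q\ge2$ it is
$$
e_G=\max\Big\{\frac{3\nu+1}{2\nu},\ \ 1+\frac1\nu+\frac{pq}{q-1}\Big(1-\frac1\nu\Big),\ \ 1+p+\frac1q\Big\}. \tag{1.4}
$$
Matrix-free methods, including those in [12], may also apply the reduced Hessian inexactly. Suppose that such products have the same price and that $q\ge2$. The optimal exponent for deterministic methods without function values is then
$$
e_H=\max\Big\{\frac{3\nu+1}{2\nu},\ \ 1+\frac1\nu+p\Big(1-\frac1\nu\Big),\ \ 1+p+\frac1{q+(q-1)p}\Big\}. \tag{1.5}
$$
These statements are proved in Theorems 3.8, 4.3, and 4.4. For $p\ge1$ the last entry is the largest in both formulas, and our bounds agree up to constant factors. The table gives the exponents for $p=1$.

| | $q=1$ | $q=2$ | $q=3$ | $q\to\infty$ |
|---|---|---|---|---|
| gradients only, all with tolerance of order $\epsilon$ | $3$ | $11/4$ | $8/3$ | $8/3$ |
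| gradients only, optimal tolerances | $3$ | $5/2$ | $7/3$ | $2$ |
| gradients and products, deterministic | – | $7/3$ | $11/5$ | $2$ |

With exact gradients, the optimal exponents $2$, $7/4$, and $5/3$ are known. See [4] for accelerated upper bounds, [5, 6, 21] for lower bounds, and [20, 22] for randomized methods. They form the first entry of (1.4), and they do not improve beyond $q=3$. When accuracy is expensive, every additional derivative lowers the exponent, even if only gradients are evaluated.

Dynamic accuracy methods [3] bound the number of evaluations of inexact derivative tensors. Tradeoffs between exact gradients and approximate Hessian matrices are studied in [1], and biased derivatives in [17]. Priced accuracy is considered in [13, 16, 18]. Paing and Jacot [16] show that, for convex problems and $p>2$, randomization reduces the work to the order of one accurate gradient. They ask whether such advantages persist without convexity. Theorem 4.3 shows that in our nonconvex classes at least order $\epsilon^{-1-1/q}$ accurate gradients remain necessary.

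The closest precedents for our upper bounds are the stochastic methods of Cutkosky and Mehta [8] and He [11], which evaluate gradients at distant extrapolated points. Their sample exponent $3+1/q$ equals (1.4) at $p=2$. They assume unbiased noise and allow independent samples to be averaged, whereas we allow arbitrary errors and every $p>0$. Other borrowed ideas are credited where they are used.

Section 2 defines the model of inexactness. Section 3 presents the algorithm and bounds its work, and section 4 contains the lower bounds. In section 5 we return to (1.1) and remove all knowledge of problem constants. Section 6 lists the limitations of the results.

Vector norms are Euclidean, and derivatives carry the induced operator norms. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. Unless stated otherwise, implied constants depend only on $q$, $p$, and $\gamma$.

## 2. The reduced problem and the price of inexactness

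For an integer $q\ge1$, let $\mathcal F_q$ consist of the functions $F:\mathbb R^d\to\mathbb R$, with $d$ arbitrary, that satisfy the following assumptions.

**A.1** $F$ is $q$ times continuously differentiable, and $D^jF$ is $1$-Lipschitz for $j=1,\dots,q$.

**A.2** $F(0)-\inf F\le1$.

An algorithm learns about $F$ through requests. Each request has a tolerance $\delta\in(0,1]$ of the algorithm's choice.

- A *gradient request* at $x$ returns a vector within distance $\delta$ of $\nabla F(x)$.
- If $q\ge2$, a *product request* at $(x,v)$, with $\|v\|=1$, returns a vector within distance $\delta$ of $\nabla^2F(x)v$.

Any answers with these properties are admissible. The *work* of a run is the sum of $\delta^{-p}$ over its requests. An algorithm *solves $\mathcal F_q$ with work $W$* if, for every $F\in\mathcal F_q$ and all admissible answers, its work is at most $W$ and it returns a point with $\|\nabla F\|\le\epsilon$. A randomized algorithm has to return such a point only with probability at least $1/2$.

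For $q=1$ the classical approach suffices. Request $g$ with tolerance $\epsilon/4$, stop if $\|g\|\le3\epsilon/4$, and otherwise take the step $-g$. Each step decreases $F$ by at least $\|g\|^2/2-\epsilon\|g\|/4\ge\|g\|^2/6$. Hence there are $O(\epsilon^{-2})$ requests, and the work is $O(\epsilon^{-2-p})$. Theorem 4.3 shows that both bounds are optimal.

## 3. Trust-region methods based on gradient increments

In this section $q\ge2$ and $F\in\mathcal F_q$. The algorithm has two variants. Variant G makes only gradient requests, and variant H also makes product requests.

### 3.1. The main components of the algorithm

#### 3.1.1. Gradient increments

The change of the gradient along a short step can be computed much more accurately than the data from which it is obtained. Let
$$
D(b,a)=F(b)-F(a)-\nabla F(a)^T(b-a).
$$
An *$\eta$-increment from $a$ to $b$* is a pair $(I,\widetilde D)$ with
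$$
\|I-(\nabla F(b)-\nabla F(a))\|\le\eta\|b-a\|,\qquad |\widetilde D-D(b,a)|\le\eta\|b-a\|^2 .
$$
For $a=b$ we take $(0,0)$.

**LEMMA 3.1.** *There is $\kappa\ge1$, depending only on $q$, with the following property. Let $0<\eta\le1$, $h=h(\eta)=(\eta/\kappa)^{1/(q-1)}$, and $t=\|b-a\|$.*

(i) *If $t\le h$, an $\eta$-increment can be computed from $q$ gradient requests with tolerance $h^q$.*

(ii) *For any $t$, an $\eta$-increment can be computed from $(q-1)\lceil t/h\rceil$ product requests with tolerance $h^{q-1}$.*

*Proof.* Put $v=(b-a)/t$ and $\varphi(\tau)=\nabla F(a+\tau v)$. It suffices to construct a function $P$ with
$$
\|P(\tau)-(\varphi(\tau)-\varphi(0))\|\le\kappa h^{q-1}\tau,\qquad 0\le\tau\le t, \tag{3.1}
$$
and to set $I=P(t)$ and $\widetilde D=\int_0^tv^TP(\tau)\,d\tau$.

(i) Let $\Pi$ be the polynomial of degree at most $q-1$ that interpolates the answers at $\tau=0,h,\dots,(q-1)h$. Let $\mathcal T$ be the Taylor polynomial of $\varphi$ at $0$ of the same degree, so that $\|\varphi(\tau)-\mathcal T(\tau)\|\le\tau^q/q!$. The polynomial $\Pi-\mathcal T$ has norm $O(h^q)$ at the nodes. By Lagrange's formula its derivative has norm $O(h^{q-1})$ on $[0,h]$. Thus $P=\Pi-\Pi(0)$ satisfies (3.1).

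(ii) On each interval $[lh,(l+1)h]$, $0\le l<\lceil t/h\rceil$, request $\varphi'$ at $q-1$ equidistant nodes and interpolate with degree $q-2$. Comparison with the Taylor polynomial of $\varphi'$ shows that the uniform error is $O(h^{q-1})$. Let $P$ be the integral of the piecewise interpolant. ∎

#### 3.1.2. The trust-region subproblem

Fix a small $\alpha\in(0,1/8]$ and set
$$
K=1+\frac{1+2\alpha}{2\alpha^2},\qquad T=\lceil\alpha^{-1}(\log\alpha)^2\rceil,\qquad \theta=\frac\alpha4,\qquad A=256\,TK .
$$
Then $\frac12\alpha^{-2}\le K\le\alpha^{-2}$. Define a length $r$, the trust-region radius $\Delta$, and a weight $\mu_0$ by
$$
\Delta=r/A,\qquad \mu_0=2^q\kappa\alpha^{-4}r^{\nu-1},\qquad \mu_0\Delta=\epsilon/2 . \tag{3.2}
$$
Put $\mu_i=K^i\mu_0$ and $\eta_i=\alpha^4\mu_i$. We assume that $\epsilon$ is so small that $r\le1$ and $\mu_0\le1$. A larger target is simply replaced by a fixed small one. Note that $h(\eta_i)\ge2r$ for all $i$.

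Let $\mathcal B$ be the closed ball of radius $\Delta$ about the current iterate $u_k$, and let $N_{\mathcal B}(z)$ be its normal cone at $z$. A subproblem on level $i$ is given by a point $x\in\mathcal B$ and a vector $g$. Its objective is
$$
\psi(z)=D(z,x)+g^T(z-x)+\tfrac{\mu_i}2\|z-x\|^2 .
$$
We seek $z\in\mathcal B$ with
$$
\operatorname{dist}\big(0,\nabla\psi(z)+N_{\mathcal B}(z)\big)\le\theta\mu_i\|z-x\|,\qquad \psi(z)\le0. \tag{3.3}
$$
The gradient of $\psi$ at $x$ is known exactly, so only increments are needed.

We apply an accelerated proximal point method [10] whose steps are subproblems on the next level. The recursion is related to gradient sliding [15] and to recursive trust-region methods [9]. As in [4], we run a method for convex problems and test convexity afterwards.

**ALGORITHM 3.2** ($\mathrm{Solve}(i,x,g)$).

1. If $\theta\mu_i\ge1$, return the projection of $x-g/\mu_i$ onto $\mathcal B$.
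2. Set $z_{-1}=z_0=x$. For $t=0,\dots,T-1$, compute the vector $I_t$ of an $\eta_i$-increment from $x$ to $z_t$, and set
$$
z_{t+1}=\mathrm{Solve}\Big(i+1,\ z_t,\ g+I_t+\mu_i(z_t-x)-\frac{\mu_i}{2\alpha^2}(z_t-z_{t-1})\Big).
$$
3. For each ordered pair of distinct points $a,b\in\{z_0,\dots,z_T\}$, compute an $\eta_i$-increment from $a$ to $b$. If $\widetilde D<-\frac{\mu_i}8\|b-a\|^2$, interrupt all active calls and *report* $(a,b)$.
4. Return $z_T$.

**LEMMA 3.3.** *If $\alpha$ is smaller than an absolute constant, then every point returned by a call of Algorithm 3.2 lies in $\mathcal B$ and satisfies (3.3).*

*Proof.* In step 1 we have $-g-\mu_i(z-x)\in N_{\mathcal B}(z)$. The distance in (3.3) is therefore at most $\|\nabla F(z)-\nabla F(x)\|\le\|z-x\|$. Moreover $g^T(z-x)\le-\mu_i\|z-x\|^2$, so $\psi(z)\le\frac12(1-\mu_i)\|z-x\|^2\le0$.

Now consider a call that reaches step 4, and assume the assertion on level $i+1$. In this proof all implied constants are absolute. Put
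$$
\sigma=\mu_i/2,\qquad \Lambda=\mu_{i+1}-\mu_i=\sigma(1+2\alpha)/\alpha^2,\qquad d_t=z_t-z_{t-1}.
$$
The objective $\psi_t$ of the call that produces $z_{t+1}$ has the gradient
$$
\nabla\psi_t(z)=\nabla\psi(z)+\Lambda(z-z_t)-\frac\sigma{\alpha^2}d_t+\big[I_t-\nabla F(z_t)+\nabla F(x)\big]. \tag{3.4}
$$
Since $\theta\mu_{i+1}\le\sigma/(2\alpha)$, there are $s_{t+1}\in\nabla\psi(z_{t+1})+N_{\mathcal B}(z_{t+1})$ and $e_{t+1}$ with
$$
s_{t+1}+\Lambda d_{t+1}-\frac\sigma{\alpha^2}d_t=e_{t+1},\qquad
\|e_{t+1}\|\le\frac\sigma{2\alpha}\|d_{t+1}\|+2\alpha^4\sigma\|z_t-x\|. \tag{3.5}
$$

All tests in step 3 were passed, so $D(z_j,z_t)\ge-\frac{\mu_i}4\|z_j-z_t\|^2$. Hence
$$
\psi(z_j)\ge\psi(z_t)+s_t^T(z_j-z_t)+\tfrac\sigma2\|z_j-z_t\|^2,\qquad 0\le j\le T,\quad 1\le t\le T. \tag{3.6}
$$
The function
$$
\bar\psi(z)=\max_{1\le t\le T}\big\{\psi(z_t)+s_t^T(z-z_t)+\tfrac\sigma2\|z-z_t\|^2\big\}
$$
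is $\sigma$-strongly convex on $\mathbb R^d$. By (3.6), $\bar\psi(z_t)=\psi(z_t)$ and $s_t\in\partial\bar\psi(z_t)$ for $t\ge1$. Let $z_*$ minimize $\bar\psi$, and put $R=\|x-z_*\|$. We use the standard Lyapunov function (see [19])
$$
E_t=\bar\psi(z_t)-\bar\psi(z_*)+\tfrac\sigma2\|v_t-z_*\|^2,\qquad v_t=z_t+d_t/\alpha .
$$

First we bound $E_1$. By (3.5), $\|s_1+\Lambda d_1\|\le\frac\Lambda2\|d_1\|$. Together with $s_1^T(z_1-z_*)\ge0$, this gives
$$
\|d_1\|(\|d_1\|-R)\le\tfrac12\|d_1\|(\|d_1\|+R).
$$
Thus $\|d_1\|\le3R$, $\|s_1\|=O(\Lambda R)$, and $E_1=O(\alpha^{-2}\sigma R^2)$.

Next let $t\ge1$, and write $z,v,d,s,e$ for the quantities with index $t+1$. We have $d=\alpha(v-z)$, and (3.5) gives $v-v_t=\frac\alpha\sigma(e-s)-d$. Therefore
$$
\begin{aligned}
E_{t+1}-E_t&\le s^Td+\sigma(v-v_t)^T(v-z_*)\\
&=-\alpha s^T(z-z_*)-\alpha\sigma(v-z)^T(v-z_*)+\alpha e^T(v-z_*)\\
&\le-\alpha E_{t+1}-\frac\sigma{2\alpha}\|d\|^2+\alpha e^T(v-z_*).
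\end{aligned}
$$
The last line uses strong convexity and the identity $2(v-z)^T(v-z_*)=\|v-z\|^2+\|v-z_*\|^2-\|z-z_*\|^2$. Young's inequality and (3.5) yield
$$
\alpha e^T(v-z_*)\le\frac\alpha2E_{t+1}+\frac\alpha\sigma\|e\|^2
\le\frac\alpha2E_{t+1}+\frac\sigma{2\alpha}\|d\|^2+8\alpha^9\sigma\|z_t-x\|^2 .
$$
Since $\|z_t-x\|^2\le2R^2+4E_t/\sigma$, we obtain, for small $\alpha$,
$$
E_{t+1}\le(1-\alpha/4)E_t+16\alpha^9\sigma R^2 .
$$

By the choice of $T$, both $E_{T-1}$ and $E_T$ are $O(\alpha^8\sigma R^2)$. For $t\in\{T-1,T\}$, the points $z_t$ and $v_t$ are therefore within $O(\alpha^4R)$ of $z_*$, and $\|d_t\|=O(\alpha^5R)$. Now (3.5) gives $\|s_T\|=O(\alpha^3\sigma R)$. For small $\alpha$ we have $\|z_T-x\|\ge R/2$, and hence $\|s_T\|\le\theta\mu_i\|z_T-x\|$. Finally, (3.6) with $j=0$ and $t=T$ shows that $\psi(z_T)\le\psi(x)=0$. ∎

#### 3.1.3. The step along negative curvature

Suppose that the approximate gradient $g_k$ satisfies
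$$
\|g_k-\nabla F(u_k)\|\le\epsilon/8=\mu_0\Delta/4, \tag{3.7}
$$
and that $\mathrm{Solve}(0,u_k,g_k)$ is interrupted by a report $(a,b)$. Put $v=(b-a)/\|b-a\|$. For each of the two points $w=a\pm rv$, we compute an $\eta_0$-increment from $u_k$ to $w$. We select the point for which $g_k^T(w-u_k)+\widetilde D$ is smaller.

**LEMMA 3.4.** *The selected point satisfies $\|w-u_k\|\le2r$ and $F(w)\le F(u_k)-\epsilon\Delta/8$.*

*Proof.* The first assertion follows from $a\in\mathcal B$.

Every objective on level $i$ satisfies $\|\nabla\psi-\nabla F\|\le5\mu_i\Delta$ on $\mathcal B$. For $i=0$ this follows from (3.7). By (3.4), passing to the next level adds at most $4\Lambda\Delta+2\eta_i\Delta\le5(\mu_{i+1}-\mu_i)\Delta$. Together with (3.3), this shows that a completed call on level $i$ has $F(z)\le F(x)+10\mu_i\Delta^2$.

Suppose that the report occurs on level $i$. The point $b$ is reached from $u_k$ by a chain of completed calls, at most $T$ on each of the levels $1,\dots,i+1$. Hence
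$$
F(b)\le F(u_k)+20TK\mu_i\Delta^2\le F(u_k)+\mu_ir^2/128 . \tag{3.8}
$$

Let $\phi(t)=F(a+tv)$ and $\tau=\|b-a\|\le r/2$. In terms of divided differences, the failed test gives $\phi[0,0,\tau]=D(b,a)/\tau^2\le-\mu_i/16$. Moreover,
$$
\phi[-r,\tau,r]-\phi[0,0,\tau]=r\big(\phi[-r,0,\tau,r]-\phi[-r,0,0,\tau]\big)=r^2\phi[-r,0,0,\tau,r].
$$
By A.1, the absolute value of this difference is at most $r/3$. If $q\ge3$, it is also at most $r^2/24$. In either case it is at most $r^{\nu-1}\le\mu_i/32$, so $\phi[-r,\tau,r]\le-\mu_i/32$. The error formula for linear interpolation at $\pm r$, together with (3.8), gives
$$
\min\{\phi(-r),\phi(r)\}\le\phi(\tau)+(r^2-\tau^2)\,\phi[-r,\tau,r]\le F(u_k)-\mu_0r^2/64 .
$$

Each of the two computed numbers differs from $F(w)-F(u_k)$ by at most $\mu_0\Delta r/2+4\eta_0r^2\le\mu_0r^2/256$. The selected point thus decreases $F$ by at least $\mu_0r^2/128\ge\mu_0\Delta^2/4=\epsilon\Delta/8$. ∎

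#### 3.1.4. The approximate gradient

It remains to enforce (3.7) with few accurate requests. Set
$$
\bar t=\big(\epsilon/(64\kappa)\big)^{1/q}\ \text{ in variant G},\qquad \bar t=\epsilon^{1/(q+(q-1)p)}\ \text{ in variant H}.
$$
Let $J\ge0$ be the largest integer with $2^Jr\le\bar t$, or $J=0$ if there is none. For $0\le j<J$ put
$$
\beta_j=\big(1+\min\{j,J-1-j\}\big)^{-2},\qquad \omega_j=\frac{\beta_j\,\epsilon}{2^{j+7}r}.
$$
The vector $g_k$ is computed as follows.

- If $2^J$ divides $k$, then $g_k$ is the answer to a gradient request at $u_k$ with tolerance $\epsilon/16$.
- Otherwise, let $2^j$ be the largest power of two dividing $k$. Compute an $\omega_j$-increment from $u_{k-2^j}$ to $u_k$, and set $g_k=g_{k-2^j}+I$.

**LEMMA 3.5.** *If all earlier steps have length at most $2r$, then (3.7) holds. In variant G, the increments used here satisfy the length restriction of Lemma 3.1(i).*

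*Proof.* Unrolling the definition of $g_k$ produces one direct request and at most one increment for each $j$. That increment has length at most $2^{j+1}r$. Since $\sum_j\beta_j\le4$, the total error is at most $\epsilon/16+\sum_j\beta_j\epsilon/64\le\epsilon/8$.

The inequality $2^{j+1}r\le h(\omega_j)$ is equivalent to $64\kappa(2^{j+1}r)^q\le\beta_j\epsilon$. In variant G, the left side is at most $2^{-q(J-1-j)}\epsilon\le(J-j)^{-2}\epsilon\le\beta_j\epsilon$. ∎

### 3.2. Statement of the algorithm

Variant G computes all increments by Lemma 3.1(i). This is possible in sections 3.1.2 and 3.1.3 because $h(\eta_i)\ge2r$. Variant H computes them by Lemma 3.1(ii).

**ALGORITHM 3.6** (Trust-region method with gradient increments).

1. Choose $\alpha$ as in Lemma 3.3 and define the parameters by (3.2). Set $u_0=0$ and $\bar k=\lceil8/(\epsilon\Delta)\rceil$.
2. For $k=0,1,\dots,\bar k$ do
   - 2.1 Compute $g_k$ as in section 3.1.4.
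   - 2.2 Call $\mathrm{Solve}(0,u_k,g_k)$ with the ball $\mathcal B$ of radius $\Delta$ about $u_k$.
   - 2.3 If it returns an interior point $z$ of $\mathcal B$, stop and output $z$.
   - 2.4 If it returns a boundary point $z$, set $u_{k+1}=z$.
   - 2.5 If it reports a pair, let $u_{k+1}$ be the point selected in section 3.1.3.

### 3.3. Global convergence and work of the algorithm

Given $\gamma>0$, we take $\alpha$ so small that also $T\le K^{1/2+\gamma}$.

**THEOREM 3.7.** *Let $q\ge2$, $F\in\mathcal F_q$, and $\gamma>0$. Both variants of Algorithm 3.6 stop at a point with $\|\nabla F\|\le\epsilon$. In variant G, all tolerances are at least a constant multiple of $\epsilon$. Moreover, for all $\delta\in[\epsilon,1]$, the number of its requests with tolerance at most $\delta$ is*
$$
O\big((\delta/\epsilon)^\gamma N_q(\delta,\epsilon)\big).
$$

*Proof.* All steps have length at most $2r$, so (3.7) holds. In step 2.3 the normal cone is trivial, and (3.3) gives
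$$
\|\nabla F(z)\|\le(\theta+1+\tfrac14)\mu_0\Delta\le\epsilon .
$$
In step 2.4, the inequality $\psi(z)\le0$ gives
$$
F(z)-F(u_k)\le-\tfrac12\mu_0\Delta^2+\tfrac14\mu_0\Delta^2=-\epsilon\Delta/8 .
$$
By Lemma 3.4, step 2.5 achieves the same decrease. Assumption A.2 excludes $\bar k+1$ such decreases, so the algorithm stops.

Put $\mu=\epsilon^{1-1/\nu}$. Then $r\asymp\epsilon^{1/\nu}$, $\mu_0\asymp\mu$, and $\bar k\asymp\mu\epsilon^{-2}$. Since $r=O(\bar t)$, we also have $2^Jr\asymp\bar t$. The requests fall into three groups.

(a) For each $i$ with $\theta\mu_i<1$, steps 2.2 and 2.5 use $O(\bar kK^{i(1/2+\gamma)})$ increments. Their accuracy is $\eta_i\asymp K^i\mu$, and their length is at most $h(\eta_i)$.

(b) For each $j<J$, step 2.1 uses at most $\bar k2^{-j}$ increments. Their length is at most $2^{j+1}r$, and their accuracy is $\omega_j\asymp\beta_j2^{-j}\mu\asymp\beta_j2^{J-j}\epsilon/\bar t$.

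(c) There are $O(1/(\epsilon\bar t))$ direct requests with tolerance $\epsilon/16$.

In variant G, an $\eta$-increment uses $q$ requests with tolerance $\asymp\eta^{q/(q-1)}$. All accuracies in (a) and (b) are at least a constant multiple of $\epsilon^{1-1/q}$. This proves the assertion about the smallest tolerance.

Now fix $\delta$ and put $\eta=\delta^{1-1/q}$. Only increments of accuracy $O(\eta)$ are to be counted.

Group (a) contributes only if $\mu=O(\eta)$. It then contributes $O(\epsilon^{-2}(\eta\mu)^{1/2}(\eta/\mu)^\gamma)$ requests, where $\eta/\mu\le\delta/\epsilon$.

In group (b), the relations $\omega_j=O(\eta)$ and $\beta_j\ge(J-j)^{-2}$ force $J-j=O(1+\log(\delta/\epsilon))$. Each such $j$ contributes $O(\epsilon^{-2}\omega_j/\beta_j)=O(\epsilon^{-2}\eta(J-j)^2)$ requests. The whole group has only $O(\bar k)$ requests. Its contribution is therefore $O((\delta/\epsilon)^\gamma\epsilon^{-2}\min\{\eta,\mu\})$.

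Group (c) contributes $O(\epsilon^{-1-1/q})=O(\epsilon^{-2}\min\{\eta,\mu\})$ requests. Each of the three contributions obeys the asserted bound. ∎

**THEOREM 3.8.** *Let $q\ge2$, $p>0$, and $\gamma>0$. Variant G solves $\mathcal F_q$ with work $O(\epsilon^{-e_G-\gamma})$, and variant H solves it with work $O(\epsilon^{-e_H-\gamma})$. For sufficiently small $\alpha$, the term $\gamma$ can be omitted*

- *in variant G, if $p>\frac{q-1}{2q}$ and $p\ne\frac{q-1}q$;*
- *in variant H, if $p>\frac12$.*

*Proof.* Let $\bar p=pq/(q-1)$ in variant G and $\bar p=p$ in variant H. An $\eta$-increment of length at most $h(\eta)$ costs $O(\eta^{-\bar p})$.

The work in group (a) is $O\big(\bar k\mu^{-\bar p}\sum_iK^{i(1/2+\gamma-\bar p)}\big)$, where $K^i=O(1/\mu)$. If $\bar p\le1/2$, this is $O(\bar k\mu^{-1/2-\gamma})$. If $\bar p>1/2$, we take $\gamma<\bar p-1/2$ and obtain $O(\bar k\mu^{-\bar p})$. The exponents of $\bar k\mu^{-1/2}$ and $\bar k\mu^{-\bar p}$ are the first two entries of (1.4) or (1.5).

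The work in group (c) is $O(\epsilon^{-1-p}/\bar t)$. Its exponent is the third entry.

For group (b), consider first the sum
$$
\sum_{j<J}\bar k2^{-j}\omega_j^{-\bar p}\asymp\bar k\mu^{-\bar p}\sum_{j<J}2^{j(\bar p-1)}\beta_j^{-\bar p}. \tag{3.9}
$$
It is $O(\bar k\mu^{-\bar p})$ if $\bar p<1$, and $O(J^3\epsilon^{-2})$ if $\bar p=1$. If $\bar p>1$, it is $O((\epsilon\bar t)^{-1}(\epsilon/\bar t)^{-\bar p})$, which is within the bound for (c). Since $J=O(\log(2/\epsilon))$, this completes the proof for variant G.

In variant H, the term $J^3\epsilon^{-2}$ for $p=1$ is also within the bound for (c). Long increments add to (3.9) the work
$$
O\Big(\sum_{j<J}\bar k\,r\,\omega_j^{-p-1/(q-1)}\Big)=O\big(\epsilon^{-1}(\epsilon/\bar t)^{-p-1/(q-1)}\big)=O(\epsilon^{-1-p}/\bar t).
$$
The last equality uses $\epsilon=\bar t^{\,q+(q-1)p}$. ∎

## 4. Lower bounds in the presence of inexactness

### 4.1. The main components of the hard problems

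We use functions whose variables must be discovered one after another. The scalar potential is a variant of the one in [6]. The use of blocks of auxiliary variables to delay discovery is due to Zhou [21]. Hiding the next variable in the evaluation error is familiar from stochastic lower bounds [2]. To combine these ideas at a prescribed tolerance, we connect the variables by links that transmit only a bounded force.

Let $n,L\ge1$ be integers, $M=nL$, $S\ge1$, and $0<\rho\le1$. Define
$$
H(t)=S^2\log\cosh(t/S),\qquad V(a)=\int_1^a\frac{t^2(t-1)}{(1+\rho^2t^2)^{3/2}}\,dt .
$$
For $z\in\mathbb R^M$, put $w_0=1$. Put $w_i=z_i$ if $n$ divides $i$, and $w_i=\sqrt n\,z_i$ otherwise. With $a_j=w_{jn}$, let
$$
\Phi(z)=\frac1n\sum_{i=1}^MH\big(n(w_{i-1}-w_i)\big)+\sum_{j=1}^LV(a_j). \tag{4.1}
$$
Then $\Phi\ge0$, $\Phi(0)\le n+L$, and $\nabla\Phi$ is bounded. The function $H'$ is odd and increasing, and $\tanh t\le H'(t)\le\min\{t,S\}$ for $t\ge0$.

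Put $b_i=H'(n(w_{i-1}-w_i))$ and $b_{M+1}=0$. Then
$$
\partial_i\Phi=\begin{cases}b_{i+1}-b_i+V'(w_i)&\text{if } n\mid i,\\ \sqrt n\,(b_{i+1}-b_i)&\text{otherwise.}\end{cases} \tag{4.2}
$$
The indices $(j-1)n<i\le jn$ form the $j$th *block*.

**LEMMA 4.1.** *Let $c_0=10^{-5}$. If $z_M<1/2$, then some block of $\nabla\Phi(z)$ has norm greater than $c_0$. Moreover, $z^T\nabla\Phi(z)-\|z\|/3$ is bounded below on $\mathbb R^M$.*

*Proof.* Suppose that all blocks have norm at most $c_0$. By (4.2) and the Cauchy–Schwarz inequality, the numbers $b_i$ within a block differ by at most $c_0$. The difference $a_{j-1}-a_j$ is the average of $n(w_{i-1}-w_i)$ over block $j$. Hence $P_j=H'(a_{j-1}-a_j)$ lies between the smallest and the largest $b_i$ of that block. With $P_{L+1}=0$ we obtain
$$
|P_{j+1}-P_j+V'(a_j)|\le3c_0,\qquad j=1,\dots,L. \tag{4.3}
$$

Let $a_j$ be the smallest of $a_0,\dots,a_L$. Then $a_j<1/2$, $j\ge1$, $P_j\ge0\ge P_{j+1}$, and $V'(a_j)\le0$. Thus $|V'(a_j)|\le3c_0$. Since $|V'|\ge2^{-3/2}$ on $(-\infty,-1]$, all of $a_0,\dots,a_L$ exceed $-1$.

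Now let $j$ be the first index with $a_j<1/2$. If $a_j\le1/4$, then $P_j\ge\tanh(1/4)$. Otherwise $P_j\ge0$ and $-V'(a_j)\ge1/50$. In both cases (4.3) gives $P_{j+1}\ge1/50-3c_0$. As long as $P_{j+1},\dots,P_{j+l}$ are positive, we have
$$
j+l\le L,\qquad a_{j+l}\le a_{j+l-1}-P_{j+l}<\tfrac12,\qquad P_{j+l+1}\ge P_{j+l}-3c_0 .
$$
By induction, $P_{j+l}\ge1/100$ for $1\le l\le200$. Hence $a_{j+200}<-1$, a contradiction.

For the second assertion, summation by parts gives
$$
z^T\nabla\Phi(z)=\sum_ib_i(w_{i-1}-w_i)-b_1+\sum_ja_jV'(a_j).
$$
Here $tH'(t)\ge|t|-1$, $|b_1|\le S$, and $aV'(a)-|a|/2$ is bounded below. It remains to note that $\|z\|\le\sqrt2\,\big(\sum_j|a_j|+\sum_i|w_{i-1}-w_i|\big)$. ∎

We now scale $\Phi$. Let $0<\bar\epsilon\le\delta\le1$ and $\delta\le\eta\le\delta^{1-1/q}$. Set
$$
r=\max\{\bar\epsilon^{1/\nu},\bar\epsilon/\eta\},\qquad n=\big\lfloor(\eta r/\bar\epsilon)^{1/2}\big\rfloor,\qquad S=\frac{\delta}{\bar\epsilon\sqrt n},\qquad L=\Big\lceil\frac1{\bar\epsilon r}\Big\rceil .
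$$
Take $\rho=r$ if $q\ge3$, and $\rho=1$ otherwise. We have $r\le1$ and $n\ge1$. If $n>1$, then $r=\bar\epsilon^{1/\nu}\le\delta^{1/q}$. In every case, therefore, $n^2\le\delta/\bar\epsilon$ and $S\ge1$. Define $\Psi(z)=\bar\epsilon r\,\Phi(z/r)$.

**LEMMA 4.2.** *The function $\Psi$ has the following properties.*

(i) *$\Psi\ge0$, $\Psi(0)\le3$, and $\|D^j\Psi\|=O(1)$ for $2\le j\le q+1$.*

(ii) *$M\ge\frac12\bar\epsilon^{-2}\min\{\eta,(\eta\bar\epsilon^{1-1/\nu})^{1/2}\}$.*

(iii) *Suppose that $z$ and $v$ vanish beyond index $l<M$, and $\|v\|\le1$. Then $\nabla\Psi(z)$ and $\nabla^2\Psi(z)v$ vanish beyond index $l+1$. Their components with index $l+1$ have absolute values at most $\delta$ and $\eta$, respectively.*

*Proof.* (i) We have $\Psi(0)\le\bar\epsilon r(n+L)\le3$. The linear part of the map $z\mapsto(n(w_{i-1}-w_i))_i$ has norm at most $2n^{3/2}$, and $|H^{(j)}|=O(S^{2-j})$. Up to a constant, the first sum in (4.1) thus contributes to $\|D^j\Psi\|$ at most
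$$
\bar\epsilon r^{1-j}n^{3j/2-1}S^{2-j}=\frac{\bar\epsilon n^2}r\Big(\frac{\bar\epsilon n^2}{r\delta}\Big)^{j-2}\le\eta\Big(\frac\eta\delta\Big)^{j-2}\le\delta^{1-(j-1)/q}\le1 .
$$
The functions $t^2(1+t^2)^{-3/2}$ and $t^3(1+t^2)^{-3/2}$ have bounded derivatives of all orders, so $|V^{(j)}|=O(\rho^{j-4})$. The second sum therefore contributes $O(\bar\epsilon r^{1-j}\rho^{j-4})=O(\bar\epsilon r^{-\nu})=O(1)$.

(ii) This follows from $nL\ge\frac12(\eta r/\bar\epsilon)^{1/2}/(\bar\epsilon r)$.

(iii) For the gradient, use (4.2), $H'(0)=V'(0)=0$, and $\bar\epsilon\sqrt nS=\delta$. The Hessian is tridiagonal, and its off-diagonal entries have absolute value at most $\bar\epsilon n^2/r\le\eta$. ∎

Below, $c_1\in(0,1/3]$ is a sufficiently small constant that depends only on $q$. We put $\kappa_1=2/(c_0c_1)$ and $\bar\epsilon=\kappa_1\epsilon$.

### 4.2. Methods that use inexact gradients

**THEOREM 4.3.** *Let $q\ge1$ and $\kappa_1\epsilon\le\delta\le1$. Consider a possibly randomized algorithm that makes at most $Q$ gradient requests, all with tolerance at least $\delta_0>0$. The numbers $Q$ and $\delta_0$ are arbitrary, but independent of $d$. With each request, the algorithm may also receive the function value to accuracy $\delta_0$, free of charge.*

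*There are $F\in\mathcal F_q$ and admissible answers such that, with probability at least $9/10$, the algorithm either returns a point with $\|\nabla F\|>\epsilon$ or makes at least $cN_q(\delta,\epsilon)$ requests with tolerance below $\delta$. Here $c>0$ depends only on $q$.*

*Consequently, for small $\epsilon$, solving $\mathcal F_q$ by gradient requests takes work at least a constant multiple of $\epsilon^{-e_G}$ if $q\ge2$, and of $\epsilon^{-2-p}$ if $q=1$.*

*Proof.* Take $\eta=\delta^{1-1/q}$ and let $\Gamma=\sup\|\nabla\Psi\|$. We use a random rotation and a radial compression, as in [5]. Let $U\in\mathbb R^{d\times M}$ have uniformly distributed orthonormal columns $U_i$, and define
$$
F(x)=c_1\Big(\Psi(U^T\pi(x))+\frac\vartheta2\|x\|^2\Big),\qquad \pi(x)=\frac{x}{\sqrt{1+\|x\|^2/R^2}} .
$$
We choose $\vartheta\in(0,1]$ small, then $R\ge\max\{1,\Gamma\}$ large, and finally $d$ large.

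We have $\|D\pi\|\le1$ and $\|D^j\pi\|=O(R^{1-j})$. These bounds do not depend on $d$, because a directional derivative involves only the span of $x$ and the directions. The chain rule and Lemma 4.2(i) now show that $F\in\mathcal F_q$ for small $c_1$.

*The gradient is large until the last variable is found.* Write $z=U^T\pi(x)$. We claim that
$$
|z_M|<r/2\quad\Longrightarrow\quad\|\nabla F(x)\|>\epsilon. \tag{4.4}
$$
Suppose that $\|\nabla F(x)\|\le\epsilon$, that is, $\|D\pi(x)U\nabla\Psi(z)+\vartheta x\|\le c_0\bar\epsilon/2$. Then $\|x\|\le(\Gamma+1)/\vartheta$. On this ball, $\pi$ tends to the identity in $C^1$ as $R\to\infty$, uniformly in $d$. For large $R$ we therefore have $\|\nabla\Psi(z)+\vartheta z\|\le\frac34c_0\bar\epsilon$.

Take the inner product with $z$ and apply the second assertion of Lemma 4.1. This gives $\|z\|\le Z$, where $Z$ does not depend on $\vartheta$, $R$, or $d$. If $\vartheta Z\le c_0\bar\epsilon/4$, it follows that $\|\nabla\Psi(z)\|\le c_0\bar\epsilon$. The first assertion of Lemma 4.1 then gives $z_M\ge r/2$, which proves (4.4).

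*The answers.* Fix $\zeta\in(0,r/2)$. Let $l(x)$ be the largest index with $|z_l|>\zeta$, or zero if there is none. Let $\bar z$ be $z$ with all components beyond $l(x)$ set to zero. The answers are
$$
c_1\big(D\pi(x)U\bar g+\vartheta x\big)\quad\text{and}\quad c_1\big(\Psi(\bar z)+\tfrac\vartheta2\|x\|^2\big).
$$
If the tolerance is below $\delta$, we take $\bar g=\nabla\Psi(\bar z)$. Otherwise we take the same vector with component $l(x)+1$, if present, set to zero. We have $\|z-\bar z\|\le\zeta\sqrt M$, and deleting that component causes an error of at most $c_1\delta\le\delta/3$. The answers are thus admissible for small $\zeta$, independently of $d$.

*Only accurate requests make progress.* Let $m$ count the earlier requests with tolerance below $\delta$. Consider an auxiliary run in which $l(x)$ is computed from $z_1,\dots,z_m$ only, and which is stopped when $m=M$. Regard the output as one more requested point.

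Fix $t$ and $m<M$. By Lemma 4.2(iii), the event that the $t$th point of this run is generated with count $m$ is determined by the random seed and $U_1,\dots,U_m$. On that event, so is the point $x$ itself. Given these data, each $U_i$ with $i>m$ is uniform on the unit sphere of a space of dimension $d-m$. Since $\|\pi(x)\|\le R$, Chebyshev's inequality bounds the conditional probability of $|U_i^T\pi(x)|>\zeta$ by $R^2/(\zeta^2(d-M))$.

There are at most $(Q+1)M^2$ triples $(t,m,i)$. For large $d$, none of these exceptional events occurs, with probability at least $9/10$. In that case the true run agrees with the auxiliary run until the latter stops. Hence the true run makes $M$ accurate requests, or its output has $|z_M|\le\zeta$. By averaging, the same probability bound holds for some fixed $U$. Now (4.4) and Lemma 4.2(ii) prove the first assertion.

*The work.* An algorithm with work at most $W$ satisfies the hypotheses with $Q=W$ and $\delta_0=W^{-1/p}$. If it solves $\mathcal F_q$, then $W\ge cN_q(\delta,\epsilon)\delta^{-p}$. For $q\ge2$, the choices
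$$
\delta=1,\qquad \delta=\max\{\kappa_1\epsilon,\ \epsilon^{(1-1/\nu)q/(q-1)}\},\qquad \delta=\kappa_1\epsilon
$$
give the three entries of (1.4). For $q=1$, use the last choice. ∎

### 4.3. Methods that also use inexact Hessian–vector products

Variant H replaces accurate gradients by quadrature of products. To limit this possibility, we let the curvature of each link vanish where it was sampled, as in classical lower bounds for deterministic quadrature.

**THEOREM 4.4.** *Let $q\ge2$, $p>0$, and let $\epsilon$ be small. If a deterministic algorithm that uses only gradient and product requests solves $\mathcal F_q$ with work $W$, then $W$ is at least a constant multiple of $\epsilon^{-e_H}$.*

*Proof.* We construct $F(x)=c_1\Psi(U^Tx)$ during the run, in a dimension $d>M+2W+1$. In stage $l=0,\dots,M-1$, the columns $U_1,\dots,U_l$ are fixed. When the stage ends, we choose a unit vector $U_{l+1}$ orthogonal to these columns and to all points and directions requested so far, including the current ones.

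If the algorithm stops before all stages have ended, we choose the remaining columns in the same way, and also orthogonal to the output. Then $z_M=0$ at the output. In both constructions below this implies $\|\nabla F\|>\epsilon$. A successful algorithm must therefore complete all $M$ stages.

*The first two entries of (1.5).* Take $\eta=\delta$ in Lemma 4.2. In stage $l$, a request with tolerance at least $\delta$ is answered by omitting the component along $U_{l+1}$. This is admissible by Lemma 4.2(iii). The first request with a smaller tolerance ends the stage and is answered exactly. Lemma 4.1 gives the required gradient bound, so $W\ge M\delta^{-p}$. Now take $\delta=1$ and $\delta=\epsilon^{1-1/\nu}$.

*The third entry.* We use (4.1) with the parameters
$$
n=S=1,\qquad r=\bar\epsilon^{1/(q+(q-1)p)},\qquad M=L=\lceil1/(\bar\epsilon r)\rceil ,
$$
and with $\rho$ chosen from $r$ as before. Put $\eta=\bar\epsilon/r$ and $m=\lfloor r^{-p}\rfloor$. In the $i$th link we replace $H$ by the function $H_i$ defined by
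$$
H_i(0)=H_i'(0)=0,\qquad H_i''=(1-\chi_i)H'' .
$$
Here $\chi_i:\mathbb R\to[0,1]$ is smooth and equals one on a set of at most $m$ points, to be specified. Its support has measure at most $c_0/4$, and $|\chi_i^{(j)}|=O(m^j)$. Such a function is obtained by mollifying the indicator of a union of intervals of length $c_0/(8m)$ centered at these points. Let $\Psi(z)=\bar\epsilon r\Phi(z/r)$ with the modified $\Phi$.

We have $0\le H_i\le H$, so again $\Psi\ge0$ and $\Psi(0)\le3$. For $2\le j\le q+1$, the links contribute
$$
O(\bar\epsilon r^{1-j}m^{j-2})=O(\bar\epsilon r^{-q}m^{q-1})=O(1)
$$
to $\|D^j\Psi\|$. The potentials contribute $O(\bar\epsilon r^{-\nu})=O(1)$. Thus $F\in\mathcal F_q$ for small $c_1$. Since $|H_i'-H'|\le c_0/4$, the modification changes each component of $\nabla\Phi$ by at most $c_0/2$. Lemma 4.1 with $n=1$ shows that $\|\nabla F\|>c_1c_0\bar\epsilon/2=\epsilon$ whenever $z_M=0$.

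In stage $l$, the functions $H_1,\dots,H_l$ are fixed. We answer with the derivatives of the part of $F$ formed by the first $l$ links and potentials. Put $U_0=0$, $w_0=1$, and $w_l=U_l^Tx/r$ for $l\ge1$. The errors in a gradient and in a product are, respectively,
$$
c_1\bar\epsilon\,H_{l+1}'(w_l)(U_l-U_{l+1})\quad\text{and}\quad c_1\eta\,H_{l+1}''(w_l)(U_l^Tv)(U_l-U_{l+1}).
$$
Their norms are at most $\bar\epsilon$ and $\eta$. The second error vanishes if $\chi_{l+1}(w_l)=1$.

The stage ends at its first gradient request with tolerance below $\bar\epsilon$, or at its $(m+1)$st product request with tolerance below $\eta$, whichever comes first. At that time, or when the algorithm stops, we fix $\chi_{l+1}$. We make it equal to one at the values $w_l$ of the earlier product requests of the stage that had tolerance below $\eta$. The request that ends the stage is answered exactly, which requires only $H_{l+1}$ and $U_{l+1}$ in addition to the data already fixed. All answers are then admissible.

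Each completed stage costs at least $\min\{\bar\epsilon^{-p},(m+1)\eta^{-p}\}=\bar\epsilon^{-p}$. Hence $W\ge L\bar\epsilon^{-p}\ge\bar\epsilon^{-1-p}/r$, which gives the third entry of (1.5). ∎

## 5. Implementation with inexact state and adjoint solves

We return to (1.1), with the Lagrangian $\ell(y,u,\lambda)=f(y,u)+\lambda^TC(y,u)$. Let $q\ge2$. We make the following assumptions on the whole space.

**B.1** $f$ and $C$ have bounded continuous derivatives of orders $1,\dots,q+1$, and $f$ is bounded below.

**B.2** $C_y$ is invertible, and $C_y^{-1}$ is bounded.

By Hadamard's global inverse function theorem, each map $C(\cdot,u)$ is a diffeomorphism. By B.2, the inverses are uniformly Lipschitz. Implicit differentiation shows that $F(u)=f(y(u),u)$ has bounded derivatives of orders $1,\dots,q+1$.

### 5.1. Computation of reduced gradients and products

To answer a gradient request at $u$, compute $y$ and $\lambda$ with
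$$
\|C(y,u)\|\le\delta,\qquad\|\nabla_y\ell(y,u,\lambda)\|\le\delta, \tag{5.1}
$$
and return $\nabla_u\ell(y,u,\lambda)$. For a product with $v$, compute in addition $s=(s_y,v)$ and $\lambda'$ with
$$
\|C_ys_y+C_uv\|\le\delta,\qquad\|C_y^T\lambda'+(\nabla^2\ell\,s)_y\|\le\delta, \tag{5.2}
$$
and return $(\nabla^2\ell\,s)_u+C_u^T\lambda'$. Here $\nabla^2\ell$ is the Hessian with respect to $(y,u)$. The following estimate is of the same kind as [12, Lemma 5.1].

**LEMMA 5.1.** *Under B.1 and B.2, there is $\xi>0$ such that, for all $\delta\le1$, these answers are within $\xi\delta$ of $\nabla F(u)$ and $\nabla^2F(u)v$, respectively.*

*Proof.* For $\delta=0$ the answers are the usual exact formulas. For $\delta\le1$, the first residual bound gives $\|y-y(u)\|=O(\delta)$, with a constant that depends on the problem. The vectors $\lambda$, $s_y$, and $\lambda'$ solve, in this order, linear systems with uniformly bounded inverses. In each system the matrix and the right side are within $O(\delta)$ of their bounded exact counterparts, and the residual is at most $\delta$. Thus all three vectors are within $O(\delta)$ of their exact values, and so are the answers. ∎

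### 5.2. Unknown problem constants

As in (1.2), the constant $\xi$ does not have to be known. For $\Theta=1,2,4,\dots$ we proceed as follows.

1. Run Algorithm 3.6 on $F/\Theta$ with target $\epsilon/(2\Theta)$, using the answers of section 5.1 divided by $\Theta$. Let $u$ be its output, or its last iterate if it does not stop.
2. Compute $y$ and $\lambda$ satisfying (5.1) with $\delta=\epsilon/(2\Theta)$. Stop if $\|\nabla_u\ell(y,u,\lambda)\|\le\epsilon$.

**THEOREM 5.2.** *Let $q\ge2$ and $0<\epsilon\le1$, and let B.1 and B.2 hold. Suppose that (5.1), and in variant H also (5.2), can be achieved at cost $O(\delta^{-p})$. Then the procedure stops with*
$$
\|C(y,u)\|\le\epsilon,\qquad\|\nabla_y\ell(y,u,\lambda)\|\le\epsilon,\qquad\|\nabla_u\ell(y,u,\lambda)\|\le\epsilon .
$$
*The total cost of its solves obeys the bounds of Theorem 3.8, with constants that also depend on the problem.*

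*Proof.* Let $\Theta_*\ge1$ be an upper bound for $\xi$, for $F(0)-\inf F$, and for the Lipschitz constants of $DF,\dots,D^qF$. If $\Theta\ge\Theta_*$, then $F/\Theta\in\mathcal F_q$ and the scaled answers are admissible. Theorem 3.7 gives $\|\nabla F(u)\|\le\epsilon/2$, and Lemma 5.1 shows that the stopping test is passed. Whenever the test is passed, the three asserted inequalities hold by construction.

The counts (a)–(c) in section 3.3 depend only on the loop lengths and on the bounds for the step lengths. They therefore remain valid for $\Theta<\Theta_*$. Summing the resulting work bounds over $\Theta\le2\Theta_*$ completes the proof. ∎

## 6. Conclusions

Computing every gradient to the target accuracy is optimal in the worst case when only the gradient is Lipschitz continuous. With one more derivative and a price $\delta^{-p}$, it wastes a power of $1/\epsilon$. For gradient-based methods, (1.3) describes the necessary and sufficient use of every tolerance, up to an arbitrarily small power of $\delta/\epsilon$. Inexact Hessian–vector products lower the deterministic work exponent to (1.5). Both upper bounds can be realized with residual tests alone.

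The results have several limitations. The lower bounds need large dimensions and arbitrary errors. They do not exclude savings from special structure in the errors. If exact residuals are cheap and the solver converges linearly, the price of accuracy is logarithmic, and our method offers no asymptotic gain. The constants in Algorithm 3.6 are large, and we make no claim about its practical performance.

We have not determined whether the factor $\epsilon^{-\gamma}$ can be removed in the remaining cases of Theorem 3.8. We also leave open the optimal exponent when Hessian–vector products are combined with randomization or with function values.
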